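# Dimension-Free Robustness to Outlier Rounds in Nonlinear Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic combinatorial semi-bandits with $N$ independent arms, sets of at most $K$ arms, and a known nonlinear reward that is $G$-Lipschitz in the Euclidean norm of the arm means. In $C$ of the $T$ rounds, an adaptive adversary replaces the whole outcome vector before the learner draws its set. Estimating the arms one at a time costs regret of order $G\sqrt K$ per outlier round. We ask whether the factor $\sqrt K$ can be removed while the rest of the regret stays polynomial in $N$ and $K$, and we show that it can. Our policy does not know $C$ and has regret $\widetilde O(GNK^{3/2}\sqrt T+GC)$. We also prove that replacing the usual $\sqrt{NT}$ by $N\sqrt T$ is unavoidable. The minimax regret is $\Theta(G\sqrt K\,C)$ when $C$ lies between roughly $\sqrt{NT}$ and $N\sqrt T$, and it is $\widetilde\Theta(GC)$ for larger $C$. The transition is located up to polynomial factors in $K$.

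## 1. Introduction

Many sequential decisions consist of choosing a few components whose joint behavior determines a payoff. A panel succeeds when most of its members are right, and a storage system works when enough of its replicas respond. Such rewards are nonlinear, and learning them is tractable because the components are modeled as independent. A small number of rounds, such as outages or coordinated attacks, will violate this model in all components at once. How much regret must each such round cause?

We study this question for combinatorial semi-bandits. In each of $T$ rounds the learner picks at most $K$ of $N$ arms and observes their outcomes. The expected reward lies in $[0,1]$ and is $G$-Lipschitz in the Euclidean norm of the means of the chosen arms. For Bernoulli arms with means bounded away from 0 and 1, *every* $[0,1]$-valued function of the outcomes has $G=O(1)$. In at most $C$ *outlier rounds*, an adversary chooses the outcome vector. We call the coefficient of $C$ in a regret bound the *price* of an outlier.

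For linear rewards normalized to $[0,1]$, adversarial semi-bandit algorithms have polynomial regret and constant price. For nonlinear rewards, existing techniques give one property or the other:

1. If the realized reward is observed, we can treat every set as a separate action. The price is constant, but the regret has a term of order $\sqrt{\binom NK T}$.
2. We can estimate every arm separately. The regret is polynomial, but an $\varepsilon$ fraction of outliers can bias all $K$ means by $\varepsilon$, so the price is $G\sqrt K$.

To our knowledge, it has been open whether both properties can hold together.

In offline estimation, the analogous factor is removed by inspecting whole samples and discarding those that stand out in some direction. A semi-bandit learner never sees a whole sample. It can learn any one set robustly by playing it, but there are exponentially many sets. If it learns only a covering family, then a set that takes one arm from each of $K$ members of the family again has $\sqrt K$ times the error.

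Our policy uses three ideas. First, independent arms are uncorrelated, so outliers that shift the mean far in some direction leave a trace in the moments of *pairs* of arms. Second, an adversary can mask this trace by creating correlations in many directions. We counter this with a randomized test that reads fewer than $K$ arms and controls an outlier's average squared projection on any given distribution of sparse directions. Third, running the test may require playing a poor set, but typical rounds almost never fail it. We therefore measure raw moments on near-optimal sets and use rare tests only to estimate a low-variance correction.

The resulting regret is $\widetilde O(GNK^{3/2}\sqrt T+GC)$, with no knowledge of $C$ (Theorem 1). Here $\widetilde O$ hides powers of $\log(NT)$. Together with a simpler policy (Proposition 1) and lower bounds (Theorem 2), this gives the following rates when $2\le G^2\le K$, $N\ge G^2K^2$ and $T\ge N^2$.

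| Number of outlier rounds | Minimax regret |
|---|---|
| $\sqrt{NT}\log^{3/2}(NT)\le C\le N\sqrt T/(G^2K^2)$ | $\Theta(G\sqrt K\,C)$ |
| $NK^{3/2}\sqrt T\le C\le T/G$ | $\widetilde\Theta(GC)$ |

The price thus falls by a factor of $\sqrt K$, up to logarithms, once outliers are frequent enough to be detected in pairwise statistics. Our results are statistical: the policy enumerates sets, so its running time is exponential in $K$.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 presents and analyzes the policy, Section 5 gives the lower bounds, and Section 6 concludes. The remaining proofs are in the supplementary material.

## 2. Related works

Stochastic semi-bandits with nonlinear rewards were developed by Chen, Wang and Yuan (2013) and Chen et al. (2016). Merlis and Mannor (2019) and Liu et al. (2022) use smoothness conditions of Euclidean type to reduce the dependence on $K$ when there are no outliers. We address the corresponding question for the corruption term.

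Bandits with adversarial corruption were introduced by Lykouris, Mirrokni and Paes Leme (2018) and refined by Gupta, Koren and Talwar (2019). Linear semi-bandits are covered by adversarial algorithms (Audibert, Bubeck and Lugosi 2014) and by the gap-dependent bounds of Xu and Li (2021). For nonlinear rewards with reward-only feedback, Han, Wang and Chen (2021) show that the fully adversarial problem can have regret of order $\sqrt{N^KT}$. General corruption-robust methods have prices that grow with a dimension (Wei, Dann and Zimmert 2022; Ye et al. 2023). In $d$-dimensional linear bandits the optimal price is $\sqrt d$, up to logarithms, against an adversary who moves first (Liu et al. 2024).

The closest algorithm is that of Chen, Krishnamurthy and Wang (2019) for logit assortments with outlier customers, whose price is $\widetilde O(K^2)$. They explore a uniformly random active item through a near-optimal set containing it, so that outliers cannot be aimed at particular items. Our witness rounds apply their technique to pairs. The way we subsample levels is related to the layers of Lykouris et al. (2018).

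Dimension-free robust mean estimation through second-moment certificates is due to Diakonikolas et al. (2016) and Lai, Rao and Vempala (2016). Balakrishnan et al. (2017) treat sparse directions, and Dong, Hopkins and Li (2019) score samples against a weighted mixture of directions. These methods have access to whole samples. Hu and Reingold (2021) allow missing entries, in a pattern that the learner does not choose. Our test combines coordinate sampling, as in Cesa-Bianchi, Shalev-Shwartz and Shamir (2011), with Levin's (1985) device of dividing effort among geometric scales. We aggregate its results by boosting (Freund 1995).

## 3. Problem formulation

Let $4\le K\le N$ and $T\ge2$, and let $\mathcal S$ be the family of nonempty subsets of $[N]$ of size at most $K$. In round $t$ there is an outcome vector $X_t\in[0,1]^N$. The learner plays $S_t\in\mathcal S$ and observes $(X_{t,i})_{i\in S_t}$. There are two types of rounds.

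1. In a **typical** round, $X_t$ is a fresh draw from an unknown product distribution $P$. Its mean $\mu$ lies in $\Theta=\Theta_0^N$, where $\Theta_0\subseteq[0,1]$ is a known closed interval.
2. In an **outlier** round, an adversary chooses $X_t$.

The expected reward of $S$ is a known function $R(S;\cdot):\Theta\to[0,1]$. We make three assumptions.

- **(A1)** (Smoothness.) For a known $G\ge1$ and all $S,\nu,\nu'$, we have $|R(S;\nu)-R(S;\nu')|\le G\|(\nu-\nu')_S\|_2$.
- **(A2)** (Budget.) There are at most $C$ outlier rounds.
- **(A3)** (Adaptivity.) The adversary knows the instance, the policy and everything that happened before round $t$. It decides the type of round $t$, and the outlier vector, before the learner's random draws in that round.

Let $S^*$ maximize $R(\cdot;\mu)$ and write $\operatorname{gap}(S)=R(S^*;\mu)-R(S;\mu)$. The regret is
$$\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\operatorname{gap}(S_t).$$

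We do not assume monotonicity or symmetry. For binary outcomes, (A1) is automatic.

**Fact 1.** *Suppose the arms are Bernoulli and $R(S;\mu)=\mathbb E\,r(S,X_S)$ for an arbitrary $[0,1]$-valued function $r$. Then (A1) holds with $G=\sqrt K$. If $\Theta_0=[q,1-q]$ with $q>0$, it also holds with $G=(2q)^{-1/2}$.*

*Proof.* Each partial derivative $\partial_iR$ lies in $[-1,1]$, which gives the first claim. Also $\partial_iR=\operatorname{Cov}(r,X_i)/\operatorname{Var}(X_i)$. Bessel's inequality gives $\sum_{i\in S}\operatorname{Var}(X_i)(\partial_iR)^2\le\operatorname{Var}(r)\le1/4$, and $\operatorname{Var}(X_i)\ge q/2$. ∎

Throughout the paper,
$$h=\lceil\log_2K\rceil,\qquad L=\lceil6\ln(NT)\rceil .$$
We write $\mathbb E_t$ for expectation given the past and the adversary's decisions for round $t$.

## 4. An elimination policy with audits

Suppose that the outliers set every arm of a hidden set to 1. A played set that contains just one of these arms sees an arm with a slightly higher mean, and nothing else. To notice the attack, the learner must observe two of the arms together. The adversary may respond by correlating many other sets as decoys. The learner then has to filter out the decoy rounds, using the *same* filter for all pairs so that their moments can be combined.

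A **test** is a randomized rule that draws a set $U$ of at most $K-2$ arms, reads $x_U$, and accepts or rejects. We write $\phi(x)$ for the probability that it accepts the vector $x$. Algorithm 1 is the outer loop of the policy. It calls a *refinement routine*, whose job is to halve the estimation error and which has an integer cost parameter $Q$.

> **Algorithm 1: Staggered elimination.**
>
> Let $\mathcal O_0$ be a list holding one arbitrary set. For epochs $\tau=1,2,\dots$, until round $T$:
>
> 1. Put $\rho=2^{-\tau}$, $D=h+\tau+1$, and $\Delta_\ell=2^{h+1-\ell}$ for $\ell=1,\dots,D$. The epoch has $2D-1$ blocks of $QD/\rho^2$ rounds each.
> 2. Start threads $j=0,\dots,D-1$, each with active family $\mathcal A=\mathcal S$ and an arbitrary estimate $\nu\in\Theta$. Thread $j$ works at level $\Delta=\Delta_\ell$ during block $j+\ell$, and is otherwise idle.
> 3. In each block, every working thread calls the routine on $(\mathcal A,\nu,\Delta)$. The routine supplies a current test and a collection $\mathcal I$ of singletons and pairs, each contained in an active set. For each $I\in\mathcal I$, fix a *witness* $S_I\in\mathcal A$ containing $I$.
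> 4. In each round, draw a thread uniformly. If it is working, draw $I$ uniformly from its collection $\mathcal I$. Then:
>    - with probability $\rho/(2\Delta)$, play $S_I$ (a *witness round*);
>    - with probability $\rho/2$, run the test with fresh randomness by playing $I\cup U$ (an *audit round*).
>
>    In all remaining cases, play a uniformly random entry of $\mathcal O_{\tau-1}$.
> 5. At the end of a block, each working thread replaces $\nu$ by the routine's output $\nu'\in\Theta$. It keeps only those $S\in\mathcal A$ with $R(S;\nu')\ge\max_{S'\in\mathcal A}R(S';\nu')-2G\Delta$.
> 6. At the end of the epoch, let $\mathcal O_\tau$ list one active set from each thread.

The levels run from $2^h$ down to $\rho$. Because the active families of a thread are nested, a failure at level $\Delta$ causes a loss of only $O(G\Delta)$ per round. Because the threads are staggered, a burst of outliers meets each of them at a different level, and these losses form a geometric series.

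### 4.1. The refinement routine

Fix a call on $(\mathcal A,\nu,\Delta)$. Write $y_t=X_t-\nu$ and $y_t^I=\prod_{i\in I}y_{t,i}$. Over $n$ consecutive rounds during which its test is fixed, the thread computes $\widehat m_I=\frac1n\sum_t\xi_{t,I}$, where
$$\xi_{t,I}=\frac{2D|\mathcal I|}{\rho}\,y_t^I\Big(\Delta\,\mathbf 1\{t\text{ is its witness round for }I\}-\mathbf 1\{t\text{ is its audit round for }I\text{ and rejects}\}\Big).\tag{1}$$
By (A3), $\mathbb E_t[\xi_{t,I}\mid X_t]=y_t^I-(1-\phi(X_t))y_t^I=\phi(X_t)y_t^I$. Hence $\widehat m_I$ estimates the filtered moment
$$m_I=\frac1n\sum_t\mathbb E_t[\phi(X_t)y_t^I].$$

For each $S\in\mathcal A$, take a $\frac12$-net of the unit sphere of $\mathbb R^S$ with at most $5^K$ points. Let $V\subset\mathbb R^N$ be the union of these nets, so that $|V|\le(5N)^K$. Let $b$ be the largest power of two with $b\le(K-2)/h$, and put $a_s=\sqrt{2KL/s}$.

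**The spot check for a distribution $w$ on $V$.** For each $s\in\{1,2,4,\dots,b\}$, perform $b/s$ independent trials. A trial draws $v\sim w$, draws arms $i_1,\dots,i_s$ independently with probabilities $|v_i|/\|v\|_1$, and computes
$$\widehat Z=\frac{\|v\|_1}{s}\sum_{k=1}^s\operatorname{sgn}(v_{i_k})(x_{i_k}-\nu_{i_k}).$$
The test rejects if some trial has $|\widehat Z|>2\Delta+2a_s$. It reads at most $b(1+\log_2b)\le bh\le K-2$ arms.

Large projections are visible from few coordinates, so the test can look for them in many directions at once. This tradeoff is what controls the average squared projection.

> **Algorithm 2: Refinement by pairs.**
>
> Put $M=\lceil2K\log_2(5N)\rceil$, $Q=900K^2N^2LM$ and $\Lambda=14\sqrt{hL}+2\Delta$. Let $\mathcal I$ consist of all singletons and pairs contained in an active set. Give each $v\in V$ weight 1, and divide the block into $M$ equal stages. In each stage:
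>
> 1. Use the spot check for the normalized weights $w$, and compute the $\widehat m_I$ over the stage.
> 2. For each $v\in V$, put $\widehat F(v)=\sum_iv_i\widehat m_{\{i\}}$ and $\widehat H(v)=\sum_{i\ne j}v_iv_j\widehat m_{\{i,j\}}$.
> 3. Call $v$ *certified* if $\widehat H(v)\le3\Delta\Lambda$. Double the weight of every uncertified $v$.
>
> Let $\operatorname{med}(v)$ be a median of $\widehat F(v)$ over the stages that certified $v$, or 0 if there are none. Return a minimizer over $\nu'\in\Theta$ of $\max_{v\in V}|\langle v,\nu'-\nu\rangle-\operatorname{med}(v)|$.

### 4.2. Regret analysis

Our main result is the following bound.

**Theorem 1.** *There is a universal constant $c$ such that, under (A1)–(A3) and for every $C$, Algorithm 1 with the routine of Algorithm 2 satisfies*
$$\mathrm{Regret}(T)\le c\,G\Big(NK^{3/2}L^2\sqrt T+C\sqrt{L\log K}\Big).$$

For comparison, we record what the same outer loop achieves when it estimates the arms separately.

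**Proposition 1.** *With a routine that uses only singletons, Algorithm 1 satisfies, for every $C$,*
$$\mathrm{Regret}(T)\le c\,G\Big(L^{3/2}\sqrt{KNT}+C\sqrt K\Big).$$

By Fact 1, both results apply to every bounded reward of Bernoulli outcomes. If the means are bounded away from 0 and 1, Theorem 1 lowers the price from $\sqrt K$ to $O(\log(NT))$. For arbitrary means, it lowers the price from $K$ to $O(\sqrt K\log(NT))$.

### 4.3. Proof of Theorem 1

We state five lemmas, which are proved in the supplementary material, and then combine them.

Call an input $(\mathcal A,\nu,\Delta)$ **valid** if $\|(\nu-\mu)_S\|_2\le2\Delta$ for all $S\in\mathcal A$. Call a routine **$\kappa$-reliable** if the following holds for every call that has valid input and ends by round $T$. Given the past, with probability at least $1-T^{-2}$, at least one of these is true:

- the fraction of outlier rounds in the block exceeds $\min\{\Delta,h\}/\kappa$;
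- the output satisfies $\|(\nu'-\mu)_S\|_2\le\Delta$ for all $S\in\mathcal A$.

The first lemma reduces regret to reliability.

**Lemma 1.** *With a $\kappa$-reliable routine of cost $Q$, Algorithm 1 has regret at most $56\,GL\sqrt{QT}+272\,G\kappa C+1$.*

The second shows that rare audits suffice when rejections are rare.

**Lemma 2.** *Consider $n$ consecutive rounds with a fixed test, and let $r_t=\mathbb E_t[1-\phi(X_t)]$. For $0<\eta\le1/4$, conditionally on the history before these rounds,*
$$\Pr\Big[\max_{I\in\mathcal I}|\widehat m_I-m_I|>\eta\Delta\ \text{ and }\ \frac1n\sum_tr_t\le\Delta\Big]\le2|\mathcal I|\exp\Big(-\frac{n\eta^2\rho^2}{9D|\mathcal I|}\Big).$$

The third is the central property of the spot check. Its part (ii) holds for every vector $x$, so it does not matter that the adversary knows $w$.

**Lemma 3.** *For valid input and any distribution $w$ on $V$:*

*(i) $\mathbb E_{X\sim P}[1-\phi(X)]\le\Delta/(100K)$;*

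*(ii) $\phi(x)\,\mathbb E_{v\sim w}\langle v,x-\nu\rangle^2\le\Lambda^2$ for every $x\in[0,1]^N$.*

Call a stage **good** if its fraction of outlier rounds is at most $\Delta/(200\Lambda)$. A good stage certifies most directions, and its certificates are correct.

**Lemma 4.** *Suppose the input is valid, the stage is good, and $\max_I|\widehat m_I-m_I|\le\Delta/(10K)$. Then the uncertified directions have $w$-probability at most $1/200$, and every certified $v$ satisfies $|\widehat F(v)-\langle v,\mu-\nu\rangle|\le\Delta/4$.*

Reweighting turns this into a guarantee for all directions.

**Lemma 5.** *Algorithm 2 is $\kappa$-reliable with $\kappa=32000\sqrt{hL}$.*

*Proof of Theorem 1.* Since $M=O(KL)$, Algorithm 2 has cost $Q=O(K^3N^2L^2)$. Substitute this and Lemma 5 into Lemma 1. ∎

*Proof of Proposition 1.* Take $Q=36KNL$. Let $\mathcal I$ consist of the singletons contained in active sets, and use the test that reads nothing and always accepts. Compute (1) over the whole block. For $\{i\}\in\mathcal I$, let $\nu'_i$ be the projection of $\nu_i+\widehat m_{\{i\}}$ onto $\Theta_0$, and leave the other coordinates unchanged.

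If the block has outlier fraction $\varepsilon$, then $|\nu_i+m_{\{i\}}-\mu_i|\le\varepsilon$. Apply Lemma 2 with $\eta=1/(2\sqrt K)$. Except with probability $2Ne^{-L}\le T^{-2}$, every active arm has $|\nu'_i-\mu_i|\le\varepsilon+\Delta/(2\sqrt K)$. The routine is therefore $2\sqrt K$-reliable, and Lemma 1 applies. ∎

## 5. Lower bounds

Theorem 1 has a smaller price than Proposition 1 and a worse dependence on $N$. The next theorem shows that its price is nearly optimal under (A1), and that its dependence on $N$ is necessary.

**Theorem 2.** *There is a universal constant $c_0>0$ such that the following hold for every policy, even one that knows $C$.*

*(a) If $C\le T/G$, some instance satisfying (A1)–(A3) has regret at least $c_0GC$.*

*(b) Suppose $2\le G^2\le K$, $N\ge G^2K^2$, $T\ge N^2$ and $C\le N\sqrt T/(G^2K^2)$. Then some instance satisfying (A1)–(A3) has regret at least $c_0G\sqrt K\,C$. This instance has the form described in Fact 1.*

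Consider a guarantee $A+\kappa C$ that holds for all $C$. Applying part (b) at the largest permitted $C$ shows that
$$A\ge\frac{c_0N\sqrt T}{2GK^{3/2}}\qquad\text{or}\qquad\kappa\ge\frac{c_0G\sqrt K}{2}.$$
Thus a leading term $\operatorname{poly}(K)N^a\sqrt T$ with $a<1$ does not permit any improvement in the order of the price. Theorems 1 and 2 and Proposition 1 together give the table in Section 1.

Our policy also relies on each outlier being a single vector, fixed before the set is drawn. This part of (A3) cannot be dropped.

**Proposition 2.** *Suppose the adversary decides the type of round $t$ before seeing $S_t$, but chooses the outlier outcomes afterwards. Let $2\le G^2\le K$, $N\ge2K^2$, $C\le T/K$ and $k=\lceil\ln T/\ln(N/K^2)\rceil$. Then every policy has regret at least $c_0G\sqrt K\,C/k$ on some instance satisfying (A1) and (A2).*

When $N\ge K^3$ and $T$ is polynomial in $N$, the number $k$ is a constant. Against this stronger adversary, the factor $\sqrt K$ persists at every polynomial horizon.

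## 6. Conclusions and Future Work

We have shown that the price of an outlier round in nonlinear semi-bandits can be made independent of the set size, up to logarithms. We have also determined the dependence on $N$ that this requires.

Four questions remain. The first is whether a polynomial-time policy can do the same. The second is the exact dependence on $K$ at the transition. The third concerns hard constraints such as paths or matchings, since our audits occasionally play arbitrary sets of at most $K$ arms. Finally, for bounded rewards of Bernoulli arms with very small means, our price is $\widetilde O(\sqrt K)$, and we do not know whether it can be made logarithmic.

## References

- Audibert, J.-Y., Bubeck, S., Lugosi, G. (2014). Regret in online combinatorial optimization. *Mathematics of Operations Research*.
- Balakrishnan, S., Du, S., Li, J., Singh, A. (2017). Computationally efficient robust sparse estimation in high dimensions. *COLT*.
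- Cesa-Bianchi, N., Shalev-Shwartz, S., Shamir, O. (2011). Efficient learning with partially observed attributes. *JMLR*.
- Chen, W., Hu, W., Li, F., Li, J., Liu, Y., Lu, P. (2016). Combinatorial multi-armed bandit with general reward functions. *NeurIPS*.
- Chen, W., Wang, Y., Yuan, Y. (2013). Combinatorial multi-armed bandit: General framework and applications. *ICML*.
- Chen, X., Krishnamurthy, A., Wang, Y. (2019). Robust dynamic assortment optimization in the presence of outlier customers. arXiv:1910.04183.
- Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A., Stewart, A. (2016). Robust estimators in high dimensions without the computational intractability. *FOCS*.
- Dong, Y., Hopkins, S., Li, J. (2019). Quantum entropy scoring for fast robust mean estimation and improved outlier detection. *NeurIPS*.
- Freedman, D. (1975). On tail probabilities for martingales. *Annals of Probability*.
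- Freund, Y. (1995). Boosting a weak learning algorithm by majority. *Information and Computation*.
- Gupta, A., Koren, T., Talwar, K. (2019). Better algorithms for stochastic bandits with adversarial corruptions. *COLT*.
- Han, Y., Wang, Y., Chen, X. (2021). Adversarial combinatorial bandits with general non-linear reward functions. *ICML*.
- Hu, L., Reingold, O. (2021). Robust mean estimation on highly incomplete data with arbitrary outliers. *AISTATS*.
- Lai, K., Rao, A., Vempala, S. (2016). Agnostic estimation of mean and covariance. *FOCS*.
- Levin, L. (1985). One-way functions and pseudorandom generators. *STOC*.
- Liu, H., Tajdini, A., Wagenmaker, A., Wei, C.-Y. (2024). Corruption-robust linear bandits: Minimax optimality and gap-dependent misspecification. *NeurIPS*.
- Liu, X., Zuo, J., Wang, S., Joe-Wong, C., Lui, J., Chen, W. (2022). Batch-size independent regret bounds for combinatorial semi-bandits with probabilistically triggered arms or independent arms. *NeurIPS*.
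- Lykouris, T., Mirrokni, V., Paes Leme, R. (2018). Stochastic bandits robust to adversarial corruptions. *STOC*.
- Merlis, N., Mannor, S. (2019). Batch-size independent regret bounds for the combinatorial multi-armed bandit problem. *COLT*.
- Wei, C.-Y., Dann, C., Zimmert, J. (2022). A model selection approach for corruption robust reinforcement learning. *ALT*.
- Xu, H., Li, J. (2021). Simple combinatorial algorithms for combinatorial bandits: Corruptions and approximations. arXiv:2106.06712.
- Ye, C., Xiong, W., Gu, Q., Zhang, T. (2023). Corruption-robust algorithms with uncertainty weighting for nonlinear contextual bandits and Markov decision processes. *ICML*.

# Supplementary Material: Additional Proofs

## EC.1. Proofs of the lower bounds

Assume $C>0$ and put $\varepsilon=C/(10T)$. Each adversary below declares rounds to be outliers independently, with probability at most $\varepsilon$. To satisfy (A2), it stops before exceeding its budget. By Markov's inequality, stopping changes the probability of any event by at most $1/10$. We analyze the adversary that never stops and then subtract this amount.

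### EC.1.1. Proof of Theorem 2(a)

Let $\Theta_0=[0,1]$. Let $R(\{1\};\mu)$ be $\frac12+G(\mu_1-\frac12)$ clipped to $[0,1]$, and let all other sets have reward $\frac12$. Consider two instances that differ only in arm 1, which is Bernoulli with mean $(1\pm\varepsilon)/2$.

Outliers occur with probability $\varepsilon/(1+\varepsilon)$. They set arm 1 to 0 in the first instance and to 1 in the second, and they draw the other arms as usual. Arm 1 is then a fair coin in both instances, so the observations have the same law.

Every set has gap $G\varepsilon/2$ in one of the two instances. Hence in one of them, with probability at least $1/2$, at least $T/2$ rounds have this gap. The regret there is at least $(\frac12-\frac1{10})\cdot\frac T2\cdot\frac{G\varepsilon}2=GC/100$. ∎

### EC.1.2. A planted instance

Let $p=1/G^2\in[1/K,1/2]$, $\Theta_0=[p/2,1-p/2]$ and $0<d\le1/(2K)$. All arms are Bernoulli. In the *null* instance, all means equal $p$ and there are no outliers. In the instance *planted at* a $K$-set $A$, the arms of $A$ have mean $p-d\ge p/2$ and the others have mean $p$.

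Put $k_0=\lfloor Kp\rfloor$, $f(q)=\Pr[\mathrm{Bin}(K,q)\le k_0]$ and $\theta=(f(p-d)-f(p))/2$. Define
$$r(S,x_S)=\begin{cases}\mathbf 1\{\sum_{i\in S}x_i\le k_0\},&|S|=K,\\ f(p)+\theta,&|S|=1,\\0,&\text{otherwise.}\end{cases}$$
By Fact 1, (A1) holds with constant $G$.

We first bound $\theta$. We have $-f'(q)=K\Pr[\mathrm{Bin}(K-1,q)=k_0]$, and $k_0$ is a mode of $\mathrm{Bin}(K-1,p)$. By Chebyshev's inequality, that distribution puts mass at least $3/4$ on at most $5\sqrt{Kp}$ integers. Its mass at $k_0$ is therefore at least $3/(20\sqrt{Kp})$. Replacing $p$ by $q\in[p-d,p]$ multiplies this mass by at least $(1-d/p)^{k_0}\ge1-Kd\ge1/2$. Integrating over $q$ gives $\theta\ge dG\sqrt K/30$.

In the null instance, every set that is not a singleton has gap at least $\theta$. In a planted instance, every singleton has gap at least $\theta$. Let $\mathbb P_0$ be the law of the interaction under the null. Let $\overline{\mathbb P}$ be its law under the planted instance, with its adversary, averaged over a uniformly random $A$.

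Consider the event that singletons are played at least $T/2$ times. It shows that the null regret plus the average planted regret is at least
$$\frac{\theta T}2\Big(1-\mathrm{TV}(\mathbb P_0,\overline{\mathbb P})-\frac1{10}\Big).$$
Consequently,
$$\mathrm{TV}(\mathbb P_0,\overline{\mathbb P})\le0.6\quad\Longrightarrow\quad\text{some instance has regret at least }dG\sqrt K\,T/400.\tag{2}$$
We also use the following bound, valid for every fixed $S\in\mathcal S$:
$$\Pr_A[|S\cap A|\ge j]\le\binom Kj\Big(\frac KN\Big)^j\le\frac{(K^2/N)^j}{j!}.\tag{3}$$

### EC.1.3. Proof of Theorem 2(b)

Put $\zeta=K^2/(pN)\le1$. The hypotheses give $\varepsilon\le1/(10\zeta\sqrt T)$ and $\varepsilon\le p/(10K^2)$. Take $d=\varepsilon(1-p)/(1-\varepsilon)$, which lies in $[\varepsilon/2,\varepsilon]$.

In the planted instance, outliers occur with probability $\varepsilon$. They set all arms of $A$ to 1 and draw the other arms as usual. Fix a played set $S$ and let $j=|S\cap A|$. The arms of $S\setminus A$ are independent of the rest and have their null law. On $S\cap A$, the null and planted laws are
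$$P_0=\mathrm{Ber}(p)^{\otimes j},\qquad P_1=P_1'+\varepsilon\delta_{\mathbf 1},\quad\text{where }P_1'=(1-\varepsilon)\mathrm{Ber}(p-d)^{\otimes j}.$$
Since $(1-\varepsilon)(p-d)+\varepsilon=p$, these coincide when $j\le1$.

Let $j\ge2$. Pointwise, $1-\varepsilon-jd/p\le P_1'/P_0\le(1-\varepsilon)^{-j}$. Hence $|P_1'/P_0-1|\le2j\varepsilon/p\le1/2$, and in particular $P_1\ge P_0/2$. It follows that
$$\mathrm{KL}(P_0\|P_1)\le\sum_x\frac{(P_1(x)-P_0(x))^2}{P_1(x)}\le4\Big(\frac{2j\varepsilon}p\Big)^2+\frac{4\varepsilon^2}{p^j}\le\frac{76\,\varepsilon^2}{p^j},$$
where the last step uses $j^2p^{j-2}\le j^22^{2-j}\le4.5$. By (3), the average of this divergence over $A$ is at most $76\varepsilon^2\sum_{j\ge2}\zeta^j/j!\le55\varepsilon^2\zeta^2$.

Under $\mathbb P_0$ the played sets do not depend on $A$. The chain rule therefore bounds the average divergence of the whole interaction by $55T\varepsilon^2\zeta^2\le0.55$. Convexity and Pinsker's inequality give $\mathrm{TV}(\mathbb P_0,\overline{\mathbb P})\le0.53$. Now apply (2) with $d\ge C/(20T)$. ∎

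### EC.1.4. Proof of Proposition 2

Take $d=\varepsilon(1-p)/k\le1/(2K)$. For $j\le k$ we have $(1-\varepsilon)(1+\varepsilon/k)^j\le1$, so
$$\frac1\varepsilon\Big(\mathrm{Ber}(p)^{\otimes j}-(1-\varepsilon)\mathrm{Ber}(p-d)^{\otimes j}\Big)$$
is a probability distribution.

Outliers occur with probability $\varepsilon$. If $j=|S_t\cap A|\le k$, the adversary draws the outcomes on $S_t\cap A$ from this distribution. All other outcomes are drawn as usual. The observation then has exactly its null law whenever $|S_t\cap A|\le k$.

The null and planted interactions can thus be coupled to agree until some played set meets $A$ in more than $k$ arms. By (3), this happens with probability at most $T(K^2/N)^{k+1}\le K^2/N\le1/2$. Now apply (2) with $d\ge C/(20kT)$. ∎

## EC.2. Proofs of technical lemmas for Theorem 1

Epoch $\tau\ge2$ starts only if $T\ge4^{\tau-1}$. Therefore every epoch that starts satisfies
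$$\Delta\ge\rho\ge\frac1{2\sqrt T}\qquad\text{and}\qquad h\le D\le L.\tag{4}$$

### EC.2.1. Proof of Lemma 1

A block has at least $D$ rounds and at most $D$ calls, so at most $T$ calls are completed. With probability at least $1-1/T$, every completed call with valid input satisfies the conclusion in the definition of reliability. The complementary event contributes at most 1 to the regret. We bound $\sum_t\mathbb E_t\operatorname{gap}(S_t)$ on the main event.

*One thread.* Call a completed call *disturbed* if the outlier fraction of its block exceeds $\min\{\Delta,h\}/\kappa$. We claim that up to and including its first disturbed call, a thread begins each level $\Delta$ with valid input, with $S^*\in\mathcal A$, and with $\operatorname{gap}(S)\le8G\Delta$ for all $S\in\mathcal A$.

This holds at the first level because $\Delta_1\ge K$. After an undisturbed call with valid input, (A1) gives $|R(S;\nu')-R(S;\mu)|\le G\Delta$ on $\mathcal A$. So $S^*$ survives step 5, and every survivor has gap at most $4G\Delta$. The next level is $\Delta/2$, which proves the claim.

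Put $g_j=\min\{1,8G\Delta\}$ if thread $j$ has its first disturbed call at level $\Delta$, and $g_j=0$ if it has none. Active families only shrink. Hence at every level $\Delta$, the active sets of thread $j$ have gap at most $8G\Delta+g_j$. Its entry in $\mathcal O_\tau$ has gap at most $4G\rho+g_j$.

*One block.* Consider a completed block with outlier fraction $\varepsilon$. Its calls have distinct levels. We bound the sum of $\min\{1,8G\Delta\}$ over its disturbed calls.

- If $\kappa\varepsilon\le h$, every disturbed level has $\Delta<\kappa\varepsilon$. The sum is then at most $16G\kappa\varepsilon$.
- If $\kappa\varepsilon>h$, the $h$ levels above 1 contribute at most $h$, and the others at most $16G$. The sum is then at most $17G\kappa\varepsilon$.

Let $T_\tau=(2D-1)QD/\rho^2$ be the planned length of epoch $\tau$, and let $C_\tau$ be its number of outlier rounds. Put $\bar g_\tau=\frac1D\sum_jg_j$ and $\bar g_0=0$. Summing over blocks gives
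$$\bar g_\tau\le\frac{17G\kappa C_\tau}{D\cdot QD/\rho^2}\le\frac{34\,G\kappa C_\tau}{T_\tau}.\tag{5}$$

*Summation.* Consider a round $t$ of epoch $\tau$. Witness rounds contribute at most $4G\rho+\bar g_\tau$ to $\mathbb E_t\operatorname{gap}(S_t)$, and audit rounds at most $\rho/2$. The list $\mathcal O_{\tau-1}$ contributes at most $8G\rho+\bar g_{\tau-1}$, which also holds for $\tau=1$ because gaps are at most 1. Thus
$$\mathbb E_t\operatorname{gap}(S_t)\le13G\rho+\bar g_\tau+\bar g_{\tau-1}.$$

Since $D\ge4$, we have $4\le T_{\tau+1}/T_\tau\le7$. By (5), the terms $\bar g$ contribute at most $8\cdot34\,G\kappa C=272\,G\kappa C$ in total.

Let $T'_\tau\le T_\tau$ be the number of rounds actually played in epoch $\tau$. Geometric growth gives $\sum_\tau\sqrt{T'_\tau}\le3\sqrt T$, and (4) gives $T_\tau\rho^2\le2QL^2$. The terms $13G\rho$ therefore contribute at most $13G\cdot L\sqrt{2Q}\cdot3\sqrt T\le56\,GL\sqrt{QT}$. ∎

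### EC.2.2. Proof of Lemma 2

Fix $I$ and write $\Gamma=D|\mathcal I|/\rho^2$. The two events in (1) are disjoint, and $|y_t^I|\le1$. Hence
$$\mathbb E_t\,\xi_{t,I}^2\le\frac{2D|\mathcal I|}\rho(\Delta+r_t).$$
On the event $\frac1n\sum_tr_t\le\Delta$, the conditional variances sum to at most $4n\Gamma\rho\Delta\le4n\Gamma\Delta^2$.

Because $\rho\le\min\{1,\Delta\}$, we also have $|\xi_{t,I}|\le2\Gamma\rho\max\{1,\Delta\}\le2\Gamma\Delta$. The centered increments are thus at most $4\Gamma\Delta$ in absolute value. Freedman's inequality (Lemma 6), with deviation $n\eta\Delta$, bounds the probability for this $I$ by
$$2\exp\Big(-\frac{n\eta^2}{\Gamma(8+8\eta/3)}\Big)\le2\exp\Big(-\frac{n\eta^2}{9\Gamma}\Big).$$
A union bound over $\mathcal I$ completes the proof. ∎

### EC.2.3. Proof of Lemma 3

Write $Z=\langle v,x-\nu\rangle$. Since $v$ is a unit vector with at most $K$ nonzero entries, $|Z|\le\|v\|_1\le\sqrt K$. Given $v$ and $x$, the statistic $\widehat Z$ of a trial at scale $s$ is an average of $s$ independent variables in $[-\sqrt K,\sqrt K]$ with mean $Z$. By Hoeffding's inequality,
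$$\Pr[|\widehat Z-Z|>a_s]\le2e^{-L}.\tag{6}$$

*(i)* Validity gives $|\langle v,\mu-\nu\rangle|\le2\Delta$. For $X\sim P$, independence and Hoeffding's inequality give
$$\Pr[|\langle v,X-\mu\rangle|>a_s]\le2e^{-2a_s^2}\le2e^{-L}.$$
With (6), each trial rejects with probability at most $4e^{-L}$. There are fewer than $2b\le K$ trials. Finally, $4K^2e^{-L}\le T^{-6}/64\le\Delta/100$, by (4), $N\ge4$ and $T\ge2$.

*(ii)* Fix $x$. Put $\bar Z=\max\{|Z|-2\Delta,0\}$, and define
$$w_s=\Pr_{v\sim w}[\bar Z>3a_s],\qquad u=\sum_s\frac{b\,w_s}{2s}.$$
By (6), a trial at scale $s$ rejects with probability at least $w_s/2$. The trials are independent, so $\phi(x)\le e^{-u}$.

Suppose $\bar Z>3a_b$, and let $s$ be the smallest scale with $\bar Z>3a_s$. Then $s\ge2$, because $\bar Z\le\sqrt K<3a_1$. By minimality, $\bar Z^2\le9a_{s/2}^2=18a_s^2$. It follows that
$$\mathbb E_{v\sim w}\bar Z^2\le9a_b^2+\sum_s18a_s^2w_s=\frac{KL}b(18+72u).$$
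We have $b\ge(K-2)/(2h)\ge K/(4h)$ and $(18+72u)e^{-u}\le45$. Hence $\phi(x)\,\mathbb E_v\bar Z^2\le180hL\le(14\sqrt{hL})^2$. Since $|Z|\le\bar Z+2\Delta$ and $\phi\le1$, Minkowski's inequality gives $(\phi(x)\,\mathbb E_vZ^2)^{1/2}\le\Lambda$. ∎

### EC.2.4. Proof of Lemma 4

Let the stage have $n$ rounds, let $O$ be its set of outlier rounds, and put $\varepsilon=|O|/n\le\Delta/(200\Lambda)$. Then $\varepsilon\le1/400$ and $\varepsilon\le\Delta/200$. For $v\in V$, define $z_v=\langle v,\mu-\nu\rangle$ and
$$Z_v(x)=\langle v,x-\nu\rangle,\qquad\psi_v(x)=Z_v(x)^2-\sum_iv_i^2(x_i-\nu_i)^2,\qquad W_v=\frac1n\sum_{t\in O}\phi(X_t)Z_v(X_t)^2.$$

Let $F(v)$ and $H(v)$ be defined like $\widehat F(v)$ and $\widehat H(v)$, with $m_I$ in place of $\widehat m_I$. Then
$$F(v)=(1-\varepsilon)\,\mathbb E_P[\phi Z_v]+\frac1n\sum_{t\in O}\phi(X_t)Z_v(X_t),$$
$$H(v)=(1-\varepsilon)\,\mathbb E_P[\phi\psi_v]+\frac1n\sum_{t\in O}\phi(X_t)\psi_v(X_t).$$
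Since $\|v\|_1\le\sqrt K$ and $K\ge4$, we have $|\widehat F(v)-F(v)|\le\Delta/20$ and $|\widehat H(v)-H(v)|\le\Delta/10$.

*The statistic $\widehat H(v)$ measures $W_v$.* By independence,
$$\mathbb E_P\psi_v=z_v^2-\sum_iv_i^2(\mu_i-\nu_i)^2,$$
and by validity both terms lie in $[0,4\Delta^2]$. Since $|\psi_v|\le K$, Lemma 3(i) gives $|\mathbb E_P[\phi\psi_v]|\le4\Delta^2+\Delta/100$. Also $0\le Z_v^2-\psi_v\le1$. Therefore
$$|\widehat H(v)-W_v|\le4\Delta^2+\frac\Delta{100}+\varepsilon+\frac\Delta{10}\le2\Delta\Lambda.\tag{7}$$

*Most directions are certified.* Lemma 3(ii) gives $\mathbb E_{v\sim w}W_v\le\varepsilon\Lambda^2\le\Delta\Lambda/200$. By (7), an uncertified direction has $W_v>\Delta\Lambda$. Markov's inequality gives the first claim.

*Certified directions are accurate.* By (7), a certified direction has $W_v\le5\Delta\Lambda$. By the Cauchy–Schwarz inequality and $\phi\le1$,
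$$\Big|\frac1n\sum_{t\in O}\phi(X_t)Z_v(X_t)\Big|\le\sqrt{\varepsilon W_v}\le\frac{\Delta}{\sqrt{40}}.$$
Lemma 3(i), with $|Z_v|\le\sqrt K$ and $|z_v|\le2\Delta$, gives
$$|(1-\varepsilon)\,\mathbb E_P[\phi Z_v]-z_v|\le\frac{\Delta}{100}+\frac{\Delta}{200}.$$
Adding the error $\Delta/20$ of $\widehat F(v)$ yields $|\widehat F(v)-z_v|<\Delta/4$. ∎

### EC.2.5. Proof of Lemma 5

Fix a call with valid input. Each stage has $n=900K^2N^2LD/\rho^2$ rounds. In a good stage, Lemma 3(i) gives $\frac1n\sum_tr_t\le\Delta/(100K)+\Delta/(200\Lambda)\le\Delta$.

Apply Lemma 2 with $\eta=1/(10K)$ to each of the $M\le T$ stages. Except with probability $2MN^2e^{-L}\le T^{-2}$, every good stage satisfies the hypotheses of Lemma 4. Assume this, and assume that the block has outlier fraction at most $\min\{\Delta,h\}/\kappa$.

The function $x\mapsto x/(14\sqrt{hL}+2x)$ is increasing, and $h\le L$. Hence
$$\frac\Delta\Lambda\ge\frac{\min\{\Delta,h\}}{14\sqrt{hL}+2h}\ge\frac{\min\{\Delta,h\}}{16\sqrt{hL}}.$$
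The outlier fraction of the block is thus at most $\Delta/(2000\Lambda)$, so at most $M/10$ stages fail to be good.

The total weight grows by a factor of at most $1+1/200$ in a good stage, and at most 2 in any other stage. A direction that is uncertified in $f$ stages has final weight $2^f$. Comparing this with the total weight gives
$$f\le\log_2|V|+\frac M{100}+\frac M{10}\le0.61M.$$
So every $v$ is certified in at least $0.39M$ stages, and more than half of those stages are good. By Lemma 4, $|\operatorname{med}(v)-\langle v,\mu-\nu\rangle|\le\Delta/4$ for all $v\in V$.

The point $\mu$ is feasible in the final minimization of Algorithm 2, so the minimum is at most $\Delta/4$. Hence $|\langle v,\nu'-\mu\rangle|\le\Delta/2$ for all $v\in V$. Since $V$ contains a $\frac12$-net of the unit sphere of $\mathbb R^S$, we conclude that $\|(\nu'-\mu)_S\|_2\le\Delta$ for every $S\in\mathcal A$. ∎

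## EC.3. Tail inequality

**Lemma 6** (Freedman 1975). *Let $d_1,\dots,d_n$ be martingale differences with $|d_t|\le B$, and let $\Sigma$ be the sum of their conditional variances. For all $a,\sigma>0$,*
$$\Pr\Big[\Big|\sum_{t=1}^nd_t\Big|\ge a\ \text{ and }\ \Sigma\le\sigma^2\Big]\le2\exp\Big(-\frac{a^2}{2\sigma^2+2Ba/3}\Big).$$
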